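\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Asm}[Def]{Assumption}
\newtheorem*{Thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{Rmk}[Def]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\cJ}{\mathcal{J}}
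\newcommand{\cL}{\mathcal{L}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bG}{\bar{\mathscr{G}}}
\newcommand{\bL}{\bar{\mathcal{L}}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fs}{\mathfrak{s}}

\title{From Mean Field Control to Potential Games\\ by Summing over Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of H\"ofer and Soner that minimizers of a mean field control problem are Nash equilibria of an associated game. The dynamics are Lipschitz and do not depend on the law, but may have path dependence, jumps and common noise. The costs are continuously differentiable in the law and grow at most quadratically. The proof splits the population into small groups, lets one group deviate at a time, and adds the resulting inequalities. It recovers the theorem under its original hypothesis that the value is invariant under changes of the probability basis. For costs that are jointly continuous in the state and the law, it works on the given basis, using the idiosyncratic Brownian motion to form the groups. The invariance principle, which is the longest part of the original argument, is then not needed.
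\end{abstract}

\section{Introduction}

Lasry \& Lions \cite[Section 2.6]{LL} observed that some mean field games (MFGs) express the first-order condition of a mean field control (MFC) problem. Such games are called \emph{potential}. H\"ofer \& Soner \cite{HS} turned this observation into a general theorem, which allows path dependence, jumps, common noise and interaction through the controls, and requires no convexity. The purpose of this note is to give a simpler proof of their theorem.

\subsection{The Two Problems and the Main Result}

Let $W,W^0$ be Brownian motions and let $\widetilde N,\widetilde N^0$ be compensated Poisson random measures with marks in $E=\R^q\setminus\{0\}$. The superscript $0$ indicates the common noise, which generates the $\sigma$-algebra $\sG$. A control $\alpha$ determines the state through
\begin{equation}\label{eq:state}
\begin{split}
X^\alpha_t=X_0&+\int_0^t b(s,X^\alpha_{\cdot\wedge s},\alpha_s)\,\dd s
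+\int_0^t\Big(\sigma(s,X^\alpha_{\cdot\wedge s},\alpha_s)\,\dd W_s+\sigma^0(s,X^\alpha_{\cdot\wedge s},\alpha_s)\,\dd W^0_s\Big)\\
&+\int_0^t\!\!\int_E\Big(\lambda(s,X^\alpha_{\cdot\wedge s-},\alpha_s,\zeta)\,\widetilde N(\dd s,\dd\zeta)
+\lambda^0(s,X^\alpha_{\cdot\wedge s-},\alpha_s,\zeta)\,\widetilde N^0(\dd s,\dd\zeta)\Big).
\end{split}
\end{equation}
Put $Z^\alpha_t:=(X^\alpha_{\cdot\wedge t},\alpha_t)$, let $\nu^\alpha_t:=\cL(Z^\alpha_t\,|\,\sG)$ be its conditional law, and let $\mu^\alpha_t$ be the first marginal of $\nu^\alpha_t$. The MFC problem is to minimize
\begin{equation}\label{eq:J}
J(\alpha):=\E\Big[\int_0^TF(t,Z^\alpha_t,\nu^\alpha_t)\,\dd t+G(X^\alpha,\mu^\alpha_T)\Big].
\end{equation}
In the associated game, each agent also pays for its marginal effect on the others. In terms of the linear derivatives of $F$ and $G$, its costs are
\begin{equation}\label{eq:fg}
\begin{split}
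f(t,z,\nu)&:=F(t,z,\nu)+\int\delta_\nu F(t,\tilde z,\nu)(z)\,\nu(\dd\tilde z),\\
g(x,\mu)&:=G(x,\mu)+\int\delta_\mu G(\tilde x,\mu)(x)\,\mu(\dd\tilde x).
\end{split}
\end{equation}
Facing a flow $\nu=(\nu_t)$ with first marginals $(\mu_t)$, the agent minimizes
\[
J_g(\alpha,\nu):=\E\Big[\int_0^Tf(t,Z^\alpha_t,\nu_t)\,\dd t+g(X^\alpha,\mu_T)\Big].
\]
The pair $(\alpha^*,\nu^{\alpha^*})$ is a \emph{Nash equilibrium} if $\alpha^*$ minimizes $J_g(\cdot,\nu^{\alpha^*})$.

\begin{Thm*}
Let the Lipschitz, differentiability and growth conditions of Assumptions \ref{asm:state} and \ref{asm:cost} hold. Suppose that the value of the MFC problem is invariant under probability bases, or that $F$ and $G$ are jointly continuous in the state and the law. Then $(\alpha^*,\nu^{\alpha^*})$ is a Nash equilibrium for every minimizer $\alpha^*$ of $J$.
\end{Thm*}

Theorem \ref{thm:main} gives the exact statement. Its first alternative is \cite[Theorem 3.6]{HS}. The second contains the result obtained in \cite{HS} by combining that theorem with the invariance principle \cite[Theorem 7.3]{HS}.

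The argument of \cite{HS} selects between $\alpha^*$ and a competitor $\alpha$ by a coin toss that is independent of both. The conditional law is then a convex combination, and one differentiates in the bias of the coin. Such a coin has to be added to the probability space, so one must show that $\alpha^*$ stays optimal afterwards. This is the role of the invariance principle. Its proof in \cite[Section 7]{HS} involves truncation of the controls and the costs, a higher moment estimate, a delayed state equation, piecewise constant approximations, a recursive use of the transfer theorem, and a canonical space.

Our observation is that the deviating agents need not be chosen independently of the controls. Partition $\Omega$ into $k$ events of conditional probability $1/k$ given $\sG$, and replace $Z^{\alpha^*}$ by $Z^\alpha$ on one event at a time. A single event may be a very biased sample of the population. However, every agent belongs to exactly one of them, and the \emph{sum} of the $k$ changes in cost tends to $J_g(\alpha,\nu^{\alpha^*})-J_g(\alpha^*,\nu^{\alpha^*})$, whatever the partitions are (Lemma \ref{lem:sum}). We can therefore sort the agents by the value of $W$ at a small time. Of the steps listed above, only a delay estimate remains.

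\subsection{Context and Earlier Work}

Potential MFGs have been studied through partial differential equations, as in \cite{BC}, and through the stochastic maximum principle, as in \cite[Chapter 6]{CD}; see \cite{Gr} for a survey. Carmona, Tangpi \& Zhang \cite{CTZ} deduce the passage from minimizers to equilibria from a maximum principle in the weak formulation. They assume an invertible uncontrolled volatility, a convex control set and differentiability in the control, and their model has neither jumps nor common noise. Amato, Cannerozzi \& Ferrari \cite{ACF} prove a converse for singular controls under convexity. The only proof known to us in the generality considered here is that of \cite{HS}. For invariance of the value in diffusion models, see \cite{CGKPR,DPT}.

Several of our ingredients are borrowed. The formulation, and the idea of letting a small fraction of the agents use a competing control, come from \cite{HS}. That idea is also classical in static potential games with a continuum of players \cite{Sa}. Waiting a short time and using the idiosyncratic Brownian motion as a source of randomness is a device of Djete, Possama\"i \& Tan \cite{DPT}, used again in \cite[Section 7]{HS}. Adding marginal contributions over fine partitions is familiar from the theory of non-atomic games \cite{AS}. Our contribution is Lemma \ref{lem:sum} and its use to bypass the invariance principle.

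Section \ref{sec:setting} fixes the setting and Section \ref{sec:main} states the theorem. Section \ref{sec:proof} contains the proof. Section \ref{sec:discussion} records two by-products and an example in which neither alternative holds and the conclusion fails.

\section{Notation and Setting}\label{sec:setting}

Let $\sD_n$ be the space of c\`adl\`ag paths $[0,T]\to\R^n$ with the complete Skorokhod metric, and let $\|x\|_t:=\sup_{s\le t}|x(s)|$. The control set $U$ is a non-empty Borel subset of a Euclidean space. We write $S:=\sD_n\times U$ and $|z|^2:=\|x\|_T^2+|a|^2$ for $z=(x,a)$. The set $\sP_2(S)$ consists of the probability measures with $\fs(\nu):=\int|z|^2\,\nu(\dd z)<\infty$, and it carries the $2$-Wasserstein distance $\fm_2$. The uniform distance dominates the Skorokhod distance, so $\fm_2(\nu,\nu')^2$ is at most the integral of $|z-z'|^2$ under any coupling. A \emph{linear derivative} of $\phi:\sP_2(S)\to\R$ is a function $\delta_\nu\phi$ with
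\begin{equation}\label{eq:der}
\phi(\eta)-\phi(\nu)=\int_0^1\!\!\int_S\delta_\nu\phi\big(\nu+\tau(\eta-\nu)\big)(z)\,(\eta-\nu)(\dd z)\,\dd\tau,\qquad \nu,\eta\in\sP_2(S).
\end{equation}
The same notation applies with $\sD_n$ in place of $S$. The letter $c$ denotes finite constants.

For a finite measure $\rho$ on $S$ with finite second moment, let $\sK_\rho:=\{\eta\in\sP_2(S):\eta\le\rho\}$. This convex set is tight and weakly closed, and its second moments are uniformly integrable. Weak convergence together with uniformly integrable second moments is equivalent to convergence in $\fm_2$; see \cite[Theorem 6.9]{Vi}, applied in the Polish space $\sD_n\times\overline U$. With Prokhorov's theorem, this gives:
\begin{equation}\label{eq:K}
\text{$\sK_\rho$ is $\fm_2$-compact, and in $\sK_\rho$ convergence in total variation implies convergence in $\fm_2$.}
\end{equation}

\subsection{Probability Bases and the State Process}

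A \emph{probability basis} is a filtered space $(\Omega,\sF,\F,\PP)$ satisfying the usual conditions, together with independent noises $W,W^0,N,N^0$. Here $W$ and $W^0$ are $\F$-Brownian motions, and $N$ and $N^0$ are $\F$-Poisson random measures with fixed intensities $\dd t\,\kappa(\dd\zeta)$ and $\dd t\,\kappa^0(\dd\zeta)$. As in \cite{HS}, $W$ has at least one component, though $\sigma$ may vanish. The $\sigma$-algebra $\sG$ is the completion of $\sigma(W^0,N^0)$.

We fix a square-integrable $\sF_0$-measurable initial condition $X_0$. The set $\sA$ of admissible controls consists of the predictable $U$-valued processes with $\E\int_0^T|\alpha_t|^2\dd t<\infty$. The value $\alpha_T$ affects neither the state nor the costs, so we always take it to be one fixed point of $U$.

\begin{Asm}\label{asm:state}
The coefficients $\theta:=(b,\sigma,\sigma^0)$ and $\Lambda:=(\lambda,\lambda^0)$ are measurable. There are a constant $L$ and a function $\ell\in L^2(\kappa+\kappa^0)$ such that, for all arguments,
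\begin{align*}
|\theta(t,x,a)-\theta(t,x',a)|&\le L\|x-x'\|_t,& |\theta(t,x,a)|&\le L(1+\|x\|_t+|a|),\\
|\Lambda(t,x,a,\zeta)-\Lambda(t,x',a,\zeta)|&\le \ell(\zeta)\|x-x'\|_t,& |\Lambda(t,x,a,\zeta)|&\le \ell(\zeta)(1+\|x\|_t+|a|).
\end{align*}
\end{Asm}

For each $\alpha\in\sA$, Picard iteration gives a unique adapted c\`adl\`ag solution of \eqref{eq:state}, and $\E\|X^\alpha\|_T^2<\infty$; see \cite{Ku}.

\subsection{Conditional Laws}

It is convenient to treat time as part of the sample point. Give $\bar\Omega:=[0,T]\times\Omega$ the finite measure $(\dd t+\delta_T)\otimes\PP$, write $\bE$ for the corresponding integral, and set $\bG:=\sB([0,T])\otimes\sG$. A measurable map $Y:\bar\Omega\to S$ with $\bE|Y|^2<\infty$ has a regular conditional law $\bL(Y)$ given $\bG$. It satisfies $\fs(\bL(Y))=\bE[|Y|^2\,|\,\bG]$ and the disintegration formula
\begin{equation}\label{eq:dis}
\bE[\phi(\cdot,Y)]=\bE\int_S\phi(\cdot,z)\,\bL(Y)(\dd z)
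\end{equation}
for every $\bG\otimes\sB(S)$-measurable $\phi$ such that $\phi(\cdot,Y)$ is integrable \cite[Theorems 6.3 and 6.4]{Ka}.

We take $\nu^\alpha:=\bL(Z^\alpha)$. Since $\sG$ is countably generated up to null sets, Fubini's theorem shows that $\nu^\alpha_t$ is a version of $\cL(Z^\alpha_t\,|\,\sG)$ for almost every $t$ and for $t=T$. This law is $\sF_t$-measurable, because the increments of the common noise after $t$ are independent of $\sF_t$. Like any measurable adapted process, $\nu^\alpha$ therefore has a progressive version, as \cite[Definition 3.3]{HS} requires of an equilibrium flow.

\section{Main Result}\label{sec:main}

The costs are functions $F:[0,T]\times S\times\sP_2(S)\to\R$ and $G:\sD_n\times\sP_2(\sD_n)\to\R$.

\begin{Asm}\label{asm:cost}
The function $F$ is measurable and has a measurable linear derivative $\delta_\nu F$. Both $F(t,z,\nu)$ and $\delta_\nu F(t,z,\nu)(z')$ are continuous in $\nu$ when the other arguments are fixed, and for a constant $C$,
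\[
|F(t,z,\nu)|+|\delta_\nu F(t,z,\nu)(z')|\le C\big(1+|z|^2+|z'|^2+\fs(\nu)\big).
\]
The function $G$ satisfies the same conditions with $\sD_n$ in place of $S$.
\end{Asm}

Assumptions \ref{asm:state} and \ref{asm:cost} are Assumptions 2.3 and 3.5 of \cite{HS}.

\begin{Thm}\label{thm:main}
Let Assumptions \ref{asm:state} and \ref{asm:cost} hold, together with one of the following conditions.
\begin{itemize}
\item[{\rm(I)}] \emph{Invariance.} The value $\inf_{\sA}J$ is the same for all probability bases and initial conditions with the given law of $X_0$.
\item[{\rm(C)}] \emph{Continuity.} The map $G$ and, for every $(t,a)$, the map $(x,\nu)\mapsto F(t,(x,a),\nu)$ are jointly continuous with respect to $\|\cdot\|_T$ and $\fm_2$.
\end{itemize}
If $\alpha^*\in\sA$ minimizes $J$ and $\nu^*:=\nu^{\alpha^*}$, then
\[
J_g(\alpha^*,\nu^*)\le J_g(\alpha,\nu^*)\qquad\text{for every }\alpha\in\sA .
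\]
Thus $(\alpha^*,\nu^*)$ is a Nash equilibrium.
\end{Thm}

In \cite{HS}, condition (I) is established under Assumption 7.2 of that paper. It requires, among other things, that all truncations of $F$ and $G$ be uniformly continuous, and so it implies (C). The other parts of that assumption are not needed here, and neither is any continuity in the control variable. We do not reprove the invariance principle itself, and we do not treat the variant for law-dependent drifts in \cite[Theorem 3.7]{HS}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first write the difference of the game costs as a limit of sums over partitions. This step uses neither optimality nor the state equation. We then choose the partitions so that optimality bounds each summand from below.

\subsection{Preliminaries}

We absorb the terminal cost by redefining $F(T,(x,a),\nu):=G(x,\mu)$, where $\mu$ is the first marginal of $\nu$. This preserves Assumption \ref{asm:cost} and condition (C), and turns $f(T,\cdot)$ into $g$. From now on we omit the argument $t$ of the costs. For any square-integrable $Y:\bar\Omega\to S$, adapted or not, set
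\[
\cJ(Y):=\bE\big[F(Y,\bL(Y))\big].
\]
Then $J(\alpha)=\cJ(Z^\alpha)$ and $J_g(\alpha,\nu^*)=\bE[f(Z^\alpha,\nu^*)]$.

Fix $\alpha\in\sA$ and write $X,Z,\nu$ for $X^\alpha,Z^\alpha,\nu^\alpha$, and $X^*,Z^*$ for $X^{\alpha^*},Z^{\alpha^*}$. For an event $A\in\sF$, let
\[
Y_A:=Y\ \text{ on }[0,T]\times A,\qquad Y_A:=Z^*\ \text{ elsewhere},\qquad\qquad \nu_A:=\bL(Z_A).
\]
For Borel sets $B\subset S$ we have $\one_B(Z_A)\le\one_B(Z)+\one_B(Z^*)$ and $|\one_B(Z_A)-\one_B(Z^*)|\le\one_A$. Conditioning on $\bG$, first for $B$ in a countable generating algebra, we obtain almost everywhere
\begin{equation}\label{eq:close}
\nu_A\in\sK_{\nu+\nu^*}\qquad\text{and}\qquad\sup_B|\nu_A(B)-\nu^*(B)|\le\PP(A\,|\,\sG).
\end{equation}

\begin{Lem}\label{lem:sum}
For each $k\ge1$, let $\pi_k$ be any partition of $\Omega$ into $k$ events $A$ with $\PP(A\,|\,\sG)=1/k$. Then
\[
\lim_{k\to\infty}\ \sum_{A\in\pi_k}\big(\cJ(Z_A)-\cJ(Z^*)\big)=J_g(\alpha,\nu^*)-J_g(\alpha^*,\nu^*).
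\]
\end{Lem}

\begin{proof}
Define the $\bG$-measurable random function
\[
h(z,\eta):=F(z,\eta)+\int_0^1\!\!\int_S\delta_\nu F\big(\tilde z,\nu^*+\tau(\eta-\nu^*)\big)(z)\,\nu^*(\dd\tilde z)\,\dd\tau .
\]
By \eqref{eq:fg}, $h(z,\nu^*)=f(z,\nu^*)$. By the growth condition,
\begin{equation}\label{eq:bound}
|h(z,\eta)|\le c\big(1+|z|^2+\fs(\nu)+\fs(\nu^*)\big),\qquad\eta\in\sK_{\nu+\nu^*}.
\end{equation}
Add and subtract $\int F(z,\eta)\,\nu^*(\dd z)$, and use \eqref{eq:der} and Fubini's theorem, to get
\[
\int F(z,\eta)\,\eta(\dd z)-\int F(z,\nu^*)\,\nu^*(\dd z)=\int h(z,\eta)\,(\eta-\nu^*)(\dd z).
\]
Take $\eta=\nu_A$ and apply \eqref{eq:dis}:
\[
\cJ(Z_A)-\cJ(Z^*)=\bE\big[h(Z_A,\nu_A)-h(Z^*,\nu_A)\big]=\bE\big[\one_A\big(h(Z,\nu_A)-h(Z^*,\nu_A)\big)\big].
\]
With $\eta_k:=\sum_{A\in\pi_k}\one_A\nu_A$, these identities add up to
\begin{equation}\label{eq:sum}
\sum_{A\in\pi_k}\big(\cJ(Z_A)-\cJ(Z^*)\big)=\bE\big[h(Z,\eta_k)-h(Z^*,\eta_k)\big].
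\end{equation}
At almost every point of $\bar\Omega$, \eqref{eq:close} and \eqref{eq:K} show that $\nu^*+\tau(\eta_k-\nu^*)\to\nu^*$ in $\fm_2$ for all $\tau\in[0,1]$. At such a point, Assumption \ref{asm:cost} and dominated convergence give $h(z,\eta_k)\to f(z,\nu^*)$ for every $z$. By \eqref{eq:bound}, we may pass to the limit in \eqref{eq:sum}.
\end{proof}

The process $Z_A$ need not come from an admissible control, since $A$ may be unknown at time zero. We therefore let the agents wait. For $0\le\eps<T$, let $\alpha^\eps$ equal $\alpha^*$ on $[0,\eps]$ and $\alpha$ on $(\eps,T]$, and write $X^\eps,Z^\eps$ for $X^{\alpha^\eps},Z^{\alpha^\eps}$. By uniqueness, $X^\eps=X^*$ on $[0,\eps]$, and $Z^0=Z$ almost everywhere.

\begin{Lem}\label{lem:switch}
If $A\in\sF_\eps$, then $\cJ(Z^\eps_A)\ge\cJ(Z^*)$.
\end{Lem}

\begin{proof}
Let $\beta$ equal $\alpha$ on the predictable set $(\eps,T]\times A$ and $\alpha^*$ elsewhere. Then $\beta\in\sA$. The process $\one_AX^\eps+\one_{A^c}X^*$ is adapted and solves \eqref{eq:state} with control $\beta$. Indeed, it equals $X^*$ up to time $\eps$, and the $\sF_\eps$-measurable factors $\one_A$ and $\one_{A^c}$ can be moved inside stochastic integrals over $(\eps,t]$. Hence $Z^\beta=Z^\eps_A$, and $J(\beta)\ge J(\alpha^*)$ is the claim.
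\end{proof}

\subsection{Completion of the Proof under (I)}\label{ssec:I}

Take the product of the basis with $[0,1)$ under Lebesgue measure, filtered by the usual augmentation of $\sF_t\otimes\sB([0,1))$. This does not change the states, conditional laws or costs of $\alpha$ and $\alpha^*$, and $\alpha^*$ remains optimal by (I). The events $\Omega\times[(i-1)/k,i/k)$, $1\le i\le k$, are known at time zero and independent of $\sG$. For these partitions every summand in Lemma \ref{lem:sum} is non-negative, by Lemma \ref{lem:switch} with $\eps=0$. So is the limit. \qed

\subsection{Completion of the Proof under (C)}\label{ssec:C}

Here we stay on the given basis.

\medskip\noindent\emph{Step 1: waiting changes the state little.}
Subtract the equations for $X^\eps$ and $X$. Use the growth bounds on $[0,\eps]$, and the Lipschitz bounds on $(\eps,T]$, where the two controls agree. Doob's inequality and the It\^o isometries give
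\[
\E\|X^\eps-X\|_t^2\le c\,\E\int_0^\eps\big(1+|Z_s|^2+|Z^*_s|^2\big)\,\dd s+c\int_0^t\E\|X^\eps-X\|_s^2\,\dd s .
\]
By Gr\"onwall's inequality, and since $\E\int_0^\eps|\alpha_s-\alpha^*_s|^2\dd s\to0$, we have $\bE|Z^\eps-Z|^2\to0$ as $\eps\downarrow0$. Fix $\eps_j\downarrow0$ such that $\Delta_j:=|Z^{\eps_j}-Z|^2$ satisfies $\sum_j\bE\Delta_j<\infty$.

\medskip\noindent\emph{Step 2: waiting changes the cost little.}
We claim that, for any sequence of events $A_j$,
\begin{equation}\label{eq:wait}
\cJ(Z^{\eps_j}_{A_j})-\cJ(Z_{A_j})\longrightarrow0 .
\end{equation}
Write $Y_j:=Z_{A_j}$ and $Y'_j:=Z^{\eps_j}_{A_j}$. Their joint conditional law couples $\bL(Y_j)$ and $\bL(Y'_j)$, so
\[
|Y'_j-Y_j|^2+\fm_2\big(\bL(Y'_j),\bL(Y_j)\big)^2\le\Delta_j+\bE[\Delta_j\,|\,\bG]\longrightarrow0\quad\text{a.e.}
\]
Fix a point $(t,\omega)$ with $t>0$ at which this holds and \eqref{eq:close} holds for every $A_j$. There the pairs $(Y_j,\bL(Y_j))$ stay in the compact set $\{Z,Z^*\}\times\sK_{\nu+\nu^*}$. Along any subsequence on which they converge, $Y_j$ is eventually constant and $(Y'_j,\bL(Y'_j))$ has the same limit. Moreover, $Y'_j$ and $Y_j$ have the same control component once $\eps_j<t$. Thus (C) gives
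\[
F(Y'_j,\bL(Y'_j))-F(Y_j,\bL(Y_j))\longrightarrow0 .
\]
These differences are bounded in absolute value by $c(M+\bE[M\,|\,\bG])$, where $M:=1+|Z|^2+|Z^*|^2+\sum_j\Delta_j$ is integrable. Dominated convergence proves \eqref{eq:wait}.

\medskip\noindent\emph{Step 3: choice of the partitions.}
Fix $k$ and split $\R$ into intervals $I_1,\dots,I_k$ of standard Gaussian measure $1/k$. Let $W^1$ be the first component of $W$. For each $j$, the events
\[
A_{j,i}:=\big\{W^1_{\eps_j}/\sqrt{\eps_j}\in I_i\big\}\in\sF_{\eps_j},\qquad i=1,\dots,k,
\]
partition $\Omega$, have probability $1/k$, and are independent of $\sG$. By Lemma \ref{lem:switch} and \eqref{eq:wait}, we can choose $j=j(k)$ so large that
\[
\cJ(Z_{A_{j,i}})-\cJ(Z^*)\ge-k^{-2},\qquad i=1,\dots,k.
\]
Let $\pi_k$ be this partition. The $k$-th sum in Lemma \ref{lem:sum} is at least $-1/k$, so the limit is non-negative. \qed

\section{Discussion and Special Cases}\label{sec:discussion}

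If invariance is granted, the proof in \cite[Section 4]{HS} is already fairly short. In that case our saving is modest: the identity \eqref{eq:sum} replaces the family of biased measures, the mixture formula for conditional laws and the differentiation. The main saving occurs when the theorem is to be deduced from conditions on the data. Then Subsection \ref{ssec:C} takes the place of all of \cite[Section 7]{HS}.

\begin{Rmk}
One may prefer to build $\fm_2$ from the uniform distance. Leaving the common mass of two measures in place gives $\fm_2(\eta,\eta')^2\le2\int|z|^2\,|\eta-\eta'|(\dd z)$. The second half of \eqref{eq:K} therefore remains true, and so does the proof under (I). Compactness is used only in Step 2, where the uniform continuity assumed in \cite[Assumption 7.2]{HS} can be used instead.
\end{Rmk}

\subsection{Costs that are Only Measurable in the State}

The two lemmas also give information when neither (I) nor (C) is known.

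\begin{Cor}
Let Assumptions \ref{asm:state} and \ref{asm:cost} hold, and let $\alpha^*$ minimize $J$.
\begin{itemize}
\item[{\rm(a)}] If $\alpha\in\sA$ agrees with $\alpha^*$ on $[0,\eps]$ for some $\eps\in(0,T)$, then $J_g(\alpha^*,\nu^*)\le J_g(\alpha,\nu^*)$.
\item[{\rm(b)}] If $\PP$ has no atoms on $\sF_0$, for example if the law of $X_0$ has no atoms, then $(\alpha^*,\nu^*)$ is a Nash equilibrium.
\end{itemize}
\end{Cor}

\begin{proof}
In (a) we have $Z^\eps=Z$, and we partition $\Omega$ by the quantiles of $W^1_\eps$. In (b) we take $\eps=0$ and partition $\Omega$ into equally likely events of $\sF_0$, which is independent of $\sG$. In both cases Lemma \ref{lem:switch} makes every summand in Lemma \ref{lem:sum} non-negative.
\end{proof}

\subsection{A Counterexample}

Assumptions \ref{asm:state} and \ref{asm:cost} alone do not imply the conclusion of Theorem \ref{thm:main}. Take no jumps, let $\F$ be the augmented filtration of $(W,W^0)$, and let $T=1$, $U=[-1,1]$ and $X^\alpha_t=\int_0^t\alpha_s\,\dd s$. Set $F=0$ and
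\[
G(x,\mu):=\one_H(x)\Big(x(1)-\int y(1)\,\mu(\dd y)\Big),\qquad H:=\Big\{x:\limsup_{j\to\infty}\,j\,x(1/j)>0\Big\}.
\]
Both assumptions hold, with $\delta_\mu G(x,\mu)(y)=-\one_H(x)\,y(1)$. The event $\{X^\alpha\in H\}$ belongs to $\bigcap_{t>0}\sF_t$, so it has probability zero or one by Blumenthal's law. In either case $J(\alpha)=0$. Hence $\alpha^*=0$ is a minimizer. Its path does not lie in $H$, so $g(x,\mu^{\alpha^*}_1)=\one_H(x)\,x(1)$. The control $\alpha$ that equals $1$ on $[0,1/4]$ and $-1$ afterwards then satisfies
\[
J_g(\alpha,\nu^*)=-\tfrac12<0=J_g(\alpha^*,\nu^*).
\]

\end{document}
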